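# Tight Sample Complexity Bounds for Every Monotone Risk Measure from a Single Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many episodes are needed to identify and certify a near-optimal policy in a finite-horizon tabular MDP, for every objective that depends on the law of the return and respects first-order stochastic dominance. No convexity, continuity or Bellman equation is assumed. Sharp bounds were previously obtained one criterion at a time, for example by Essakine and Vernade (2026) for the entropic risk at small accuracy. The general answer is a single probability distortion: learning from $K$ episodes lowers the angle $\arcsin\sqrt q$ of every tail probability $q$ by $\widetilde\Theta(\sqrt{SAH/K})$. One exploration algorithm, which is never told the objective, competes with every policy distorted in this way. A matching lower bound holds separately for each objective and each return law. The bounds have no lower-order terms.

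## 1. Introduction

A risk-sensitive agent ranks policies by the distribution of their return. Common criteria include the entropic risk, conditional value at risk (CVaR), quantiles, prospect-theoretic values and means under safety constraints. Their statistical costs differ widely, because they give different weight to rare events.

These costs have been found case by case. For the entropic risk with parameter $\beta$ and returns in $[0,G]$, Essakine and Vernade (2026) reduced the factor in the upper bound from $e^{2|\beta|G}$ to the optimal $e^{|\beta|G}$. For CVaR at level $\alpha$, Wang et al. (2023) and Chen (2026) reduced $1/\alpha$ to $1/\sqrt\alpha$ in the leading term of the regret. Each analysis relies on a dynamic program and a bonus designed for its criterion.

This leaves two questions. What determines the sample complexity of a general risk measure? And must exploration be adapted to the risk measure in order to attain it?

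We answer both. Write each tail probability of a law $F$ as $\sin^2\xi$ with $\xi\in[0,\pi/2]$. Let $T_\theta F$ be the law obtained by replacing each $\xi$ with $(\xi-\theta)_+$. Our contributions are as follows.

- **Upper bound (Theorem 2).** After $K$ episodes of objective-blind exploration, and for any monotone objective $\rho$, we return a policy with certified value at least $\sup_\pi\rho(T_\theta F^\pi)$. Here $F^\pi$ is the return law of $\pi$ and $\theta=\widetilde O(\sqrt{SAH/K})$.
- **Lower bound (Theorem 1).** For every $\rho$ and every law $F$, no learner can reliably certify more than $\rho(T_{\theta'}F)$ in all MDPs where $F$ is achievable, where $\theta'=\widetilde\Omega(\sqrt{SAH/K})$. This holds even for learners that know $\rho$ and $F$.
- **Characterization (Corollary 3).** The sample complexity of $\rho$ is $\widetilde\Theta(SAH/\theta_\rho(\varepsilon)^2)$, where $\theta_\rho(\varepsilon)$ is the largest shift that never costs more than $\varepsilon$. This gives the entropic and CVaR rates at every accuracy, and reveals a phase transition for prospect theory.

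## 2. Episodic Reinforcement Learning with a Monotone Objective

We consider an MDP $\mathcal M$ with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. There are $N=SAH$ *triples* $x=(h,s,a)$. Playing $x$ produces a reward and a next state from an unknown law $p_x$. The learner interacts only through complete episodes (the forward model).

Rewards lie on the grid $\mathcal G=\{0,G/B,\dots,G\}$, and the return $R=\sum_hr_h$ never exceeds $G$. The grid size $B$ enters only through logarithms. Section 6 treats real-valued rewards.

**Policies and return laws.** Policies may be randomized and history-dependent. We identify a law on $\mathcal G$ with its tail function $F(t)=\mathbb P(R\ge t)$, for $t\in\mathcal G_+=\mathcal G\setminus\{0\}$. We write $F\preceq F'$ if $F(t)\le F'(t)$ for all $t$. The return laws $F^\pi$ of all policies form a polytope $\mathcal D(\mathcal M)$.

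An *objective* is any map $\rho$ from laws to $[-\infty,\infty)$ such that $F\preceq F'$ implies $\rho(F)\le\rho(F')$. The value $-\infty$ can encode a violated constraint.

**The angular distortion.** For $q\in[0,1]$ and $\theta\ge0$, define
$$\varphi(q)=\arcsin\sqrt q,\qquad g_\theta(q)=\sin^2\big((\varphi(q)-\theta)_+\big),\qquad (T_\theta F)(t)=g_\theta(F(t)).$$
The map $T_\theta$ preserves $\preceq$, and $T_\theta T_{\theta'}=T_{\theta+\theta'}$. For $\theta\ge\pi/2$ it sends every law to the point mass at $0$. For real-valued $\rho$, the *modulus* and the *critical angle* are
$$\omega_\rho(\theta)=\sup_F\,[\rho(F)-\rho(T_\theta F)],\qquad \theta_\rho(\varepsilon)=\sup\{\theta\in[0,\pi/2]:\omega_\rho(\theta)\le\varepsilon\}.$$
Describing a minimax rate by a modulus of continuity goes back to Donoho and Liu (1991).

**Best policy identification (BPI).** A learner outputs a policy $\hat\pi$ and a certificate $\hat v$. It is $(\varepsilon,\delta)$-PAC if, in every MDP, with probability at least $1-\delta$,
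$$\sup_\pi\rho(F^\pi)-\varepsilon\le\hat v\le\rho(F^{\hat\pi}).$$
Let $K_\rho(\varepsilon,\delta)$ be the infimum, over such learners, of the worst-case expected number of episodes. *Uncertified* BPI asks only that $\hat\pi$ be $\varepsilon$-optimal. We call a learner *sound* if $\hat v\le\rho(F^{\hat\pi})$ with probability at least $7/8$ in every MDP.

**Prior bounds for a known criterion.** For the entropic risk, Essakine and Vernade (2026) prove matching bounds of order $SAH\sinh^2(\beta G/2)/(\beta\varepsilon)^2$ for small $\varepsilon$. Their upper bound has an additional term quadratic in $S$. So do the CVaR regret bounds of Wang et al. (2023) and Chen (2026), which concern stationary transitions. Results for wider families (Bastani et al., 2022; Chávez and Li, 2026) are expressed through Lipschitz constants. Recursive risk criteria (Mortensen and Talebi, 2026) are in general not functions of the return law, and we do not treat them.

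**Exploration without the criterion.** Reward-free exploration (Jin et al., 2020; Ménard et al., 2021) and its CVaR version (Ni et al., 2024) need a number of episodes quadratic in $S$. Reward-agnostic methods (Li et al., 2024; Ridel and Cohen, 2026) are linear in $S$ in the leading term. However, the bound of Ridel and Cohen on the probability of reaching a poorly explored triple is $\widetilde O(S^2AH^3/K)$. Such a term is not of lower order here, because missing an event of probability $q$ can cost an angle of $\sqrt q$. We need the bound $\widetilde O(SAH/K)$.

## 3. Lower bound

**Theorem 1.** *Let $S\ge4$, $A\ge2$, $H\ge2\log_2S$, $\theta\in(0,\pi/2]$ and*
$$0<K\le\frac{SAH}{2^{13}\,\theta^2\ln(e/\theta)}.$$
*Fix a law $F$ and a learner that uses at most $K$ episodes in expectation in every MDP. There is an MDP with $F\in\mathcal D(\mathcal M)$ in which, with probability at least $1/4$,*

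1. *$F^{\hat\pi}\preceq\frac12(F+T_\theta F)$, and*
2. *$\hat v\le\rho(T_\theta F)$, provided the learner is sound for $\rho$.*

*Sketch of proof.* We use the waiting state and tree of Domingues et al. (2021), as do Essakine and Vernade (2026). This embeds a bandit with at least $SAH/8$ arms. In the reference instance all arms pay according to $T_\theta F$, so a sound learner cannot certify more than $\rho(T_\theta F)$. In each alternative, one arm pays according to $F$. For every $F$, the squared Hellinger distance between these two laws is $O(\theta^2\ln(e/\theta))$. Some arm is therefore pulled too rarely for the change to be detected. Appendix C gives the full proof. ∎

The theorem is local in $F$. It therefore remains informative for quantiles and hard constraints, whose worst-case modulus does not tend to zero.

## 4. Algorithm and Matching Upper Bound

The algorithm runs for $K$ rounds of four episodes each. Set
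$$\ell=\lceil\log_2(32NBK)\rceil,\quad L=\lceil4\ell^2+\ln(1/\delta)\rceil,\quad \zeta=\frac{2^{22}N\ell L}{K},\quad \gamma=16\ell\sqrt\zeta .$$
Note that $\ell\ge5$. If $\gamma>1$, we return any policy and certify the value of the point mass at $0$, and Theorem 2 holds trivially. We assume $\gamma\le1$ from now on.

**Four streams.** In each round, one policy is played once in each of four streams. Stream 1 drives exploration and stream 2 audits it. Stream 3 builds a model and stream 4 is kept for replay.

Let $m(x)$ be the current number of visits to $x$ in stream 1. Put $n(x)=0$ if $m(x)<16L$. Otherwise let $n(x)$ be the largest of $2L,4L,8L,\dots$ that is at most $m(x)/8$. Let $\hat p^{(i)}_x$ be the empirical law of the first $n(x)$ outcomes at $x$ in stream $i$. The algorithm gives up if a required outcome is unavailable, which we show is unlikely.

**Audited exploration.** Each triple has a weight $w(x)$, initially $2^{11}L$, and a bonus $c(x)=\min\{1,w(x)/n(x)\}$, with $1/0=\infty$. Define $U_{H+1}=0$ and
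$$U_h(s)=\max_a\min\{1,\ c(x)+\hat p^{(1)}_xU_{h+1}\},\qquad x=(h,s,a),\tag{1}$$
where the minimum is $1$ if $c(x)=1$. Each triple with $c(x)<1$ is *audited* with the function $f=U_{h+1}-\hat p^{(1)}_xU_{h+1}$. It passes if
$$|\hat p^{(2)}_xf|\le\tfrac1{32}\,\hat p^{(2)}_x(f^2)+\tfrac14c(x).\tag{2}$$
A *sweep* computes (1), runs all audits, and doubles the weight of every triple that fails. Each weight doubles at most $\ell$ times, since an audit requires $w(x)<n(x)\le K$.

**Empirical MDP.** After exploration, $\widehat{\mathcal M}$ uses the laws $\hat p^{(3)}_x$. At a triple with $n(x)=0$, its episode stops with the reward collected so far. Write $\widehat{\mathcal D}=\mathcal D(\widehat{\mathcal M})$.

For a utility $u:\mathcal G\to\mathbb R$, we plan with the accumulated reward $b$ as part of the state (Bäuerle and Rieder, 2014). Set $W^u_{H+1}(s,b)=u(b)$ and $W^u_h(s,b)=\max_aQ^u_h(s,b,a)$, where
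$$Q^u_h(s,b,a)=\begin{cases}\mathbb E_{(r,s')\sim\hat p^{(3)}_x}\,W^u_{h+1}\big(s',\min\{b+r,G\}\big)&\text{if }n(x)>0,\\ u(b)&\text{if }n(x)=0.\end{cases}$$
Let $\pi_u$ be any greedy policy. The optimal value is $\widehat V(u)=W^u_1(s_1,0)=\max_{F\in\widehat{\mathcal D}}\mathbb E_Fu$.

**Certificate.** Split $[0,\pi/2]^B$ into cells of side at most $15\gamma$. From each cell that contains the angle vector $(\varphi(F(t)))_t$ of some $F\in\widehat{\mathcal D}$, keep one such law. This gives a finite set $\mathcal N$. Once $\rho$ is revealed, choose
$$\hat F\in\arg\max_{F\in\mathcal N}\rho(T_{15\gamma}F),\qquad\hat v=\rho(T_{15\gamma}\hat F).\tag{3}$$

**Replay.** It remains to turn a target $F\in\widehat{\mathcal D}$ into a policy for the true MDP. Define
$$\psi_q(y)=\frac{\gamma\,(y-q)}{\max\{\gamma,\sqrt{q(1-q)}\}},\qquad \psi^F_t(z)=\psi_{F(t)}(\mathbb 1\{z\ge t\}).$$
Each $\psi^F_t$ is nondecreasing and takes values in $[-1,1]$. Under $F$ it has mean zero and second moment at most $\gamma^2$.

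For $i=1,\dots,I$, where $I=\lceil32L/\gamma^2\rceil$, do the following.

1. Form the distribution $\mu_i(t)\propto\exp\big(-\frac1{16}\sum_{j<i}Y_j(t)\big)$ on $\mathcal G_+$, and the utility $u_i=\sum_t\mu_i(t)\psi^F_t$.
2. Simulate $\pi_{u_i}$ using the next unused stream-4 outcome at each triple, stopping at any triple with $n(x)=0$. Let $R_i$ be the return.
3. Set $Y_i(t)=\psi^F_t(R_i)+\frac38\psi^F_t(R_i)^2$.

The output is the uniform mixture of the policies $\pi_{u_i}$. Replay needs no new interaction.

> **Algorithm 1: Angular-BPI**
>
> 1. For $k=1,\dots,K$: repeat sweeps until no audit fails. Play a policy $\pi_k$ greedy for (1) once in each stream. Update $m$ and $n$.
> 2. Build $\widehat{\mathcal M}$ and receive $\rho$.
> 3. Compute $\hat F$ and $\hat v$ by (3).
> 4. Replay with target $\hat F$ to obtain $\hat\pi$. Output $(\hat\pi,\hat v)$.

**Theorem 2.** *Let $K\ge1$, $\delta\in(0,1)$ and $\theta=45\gamma=O\big(\sqrt{SAH\,\ell^3L/K}\big)$. Algorithm 1 uses at most $4K$ episodes, and the following hold in every MDP.*

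*(a) For each objective $\rho$ chosen independently of the data, with probability at least $1-\delta$,*
$$\rho(F^{\hat\pi})\ \ge\ \hat v\ \ge\ \sup_\pi\rho(T_\theta F^\pi).$$

*(b) With probability at least $1-\delta$, simultaneously for all objectives $\rho$ and all nondecreasing $u:\mathcal G\to[0,1]$,*
$$\sup_\pi\rho(T_\theta F^\pi)\le\hat v\le\sup_\pi\rho(F^\pi),\qquad \mathbb E^{\pi_u}u(R)\ge g_\theta\Big(\max_\pi\mathbb E^\pi u(R)\Big).$$

Combining the two theorems gives the characterization, which is proved in Appendix C.

**Corollary 3 (sample complexity).** *Let $S,A,H$ be as in Theorem 1, and let $\delta\le1/8$. Let $\rho$ be a real-valued objective with $\vartheta=\theta_\rho(\varepsilon)<\pi/2$. If $\vartheta=0$, then $K_\rho(\varepsilon,\delta)=\infty$. Otherwise, with $\Lambda=\ln(2NB\ln(1/\delta)/\vartheta)$ and an absolute constant $C$,*
$$\frac{SAH}{2^{13}\vartheta^2\ln(e/\vartheta)}\ \le\ K_\rho(\varepsilon,\delta)\ \le\ C\,\frac{SAH}{\vartheta^2}\,\Lambda^3\big(\Lambda^2+\ln(1/\delta)\big).$$
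*If $\vartheta>0$, the lower bound also holds for uncertified BPI with $\vartheta$ replaced by $\theta_\rho((J+1)\varepsilon)$, where $J=\lceil2\log_2(2/\vartheta)\rceil$, provided this angle is below $\pi/2$.*

**Insight on the distortion.** A tail probability $q$ loses at most $2\theta\sqrt{q(1-q)}+\theta^2$ under $g_\theta$. Detecting an event of probability $q$ thus requires $\theta\approx\sqrt q$, or about $N/q$ episodes. A uniform error bound on the distribution function would ask for $N/q^2$. The choices $q=e^{-|\beta|G}$ and $q=\alpha$ account for the two improvements recalled in the introduction.

**Origin of the tools.** Bonuses of order $1/n$ come from Ménard et al. (2021), and the union bound over doubling schedules from Zhang et al. (2024). The audit applies the sparse validation principle of Dwork et al. (2015). Chen and Zhang (2026) repeat exploration policies to obtain independent samples, and use multiplicative weights across rewards. Reaching a target set by online learning follows Miryoosefi et al. (2019). Wang (2026) chains increments of optimal values for multi-objective control with a generative model.

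## 5. Proof of Theorem 2

Appendix A defines a good event $\mathcal E$, which does not involve stream 4. The proof rests on four lemmas, proved in Appendix B. In their statements, $n(x)$ is the final count and $x_h=(h,s_h,a_h)$. Expectations $\mathbb E^\pi$ refer to the true MDP.

The first lemma says that no policy can spend much time at poorly sampled triples.

**Lemma 4 (coverage).** *On $\mathcal E$, every policy satisfies $\mathbb E^\pi\min\{1,\sum_hL/n(x_h)\}\le\zeta$.*

The second is the central estimate. It is uniform over all monotone utilities, and its error scales with the second moment of the utility.

**Lemma 5 (all utilities at once).** *On $\mathcal E$, for every nondecreasing $u:\mathcal G\to[-1,1]$ and every policy $\pi$,*
$$\mathbb E^\pi\big[u(R)-\tfrac14u(R)^2\big]-\gamma^2\ \le\ \widehat V(u)\ \le\ \mathbb E^{\pi_u}\big[u(R)+\tfrac14u(R)^2\big]+\gamma^2 .$$

**Lemma 6 (from moments to angles).** *If $Y\in[0,1]$ and $\mathbb E[\psi_q(Y)+\frac12\psi_q(Y)^2]\ge-4\gamma^2$, then $\mathbb EY\ge g_{15\gamma}(q)$.*

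**Lemma 7 (replay).** *Condition on streams 1–3, assume $\mathcal E$, and fix $F\in\widehat{\mathcal D}$. With probability at least $1-(2B+N)e^{-L}$, replay reads at most $n(x)$ outcomes at each $x$, and its output satisfies $F^{\hat\pi}\succeq T_{15\gamma}F$.*

We first show that the empirical MDP nearly dominates each true law $F=F^\pi$. For a distribution $\mu$ on $\mathcal G_+$, let $u_\mu=\sum_t\mu(t)\psi^F_t$. Then $\mathbb E_Fu_\mu=0$, and $\mathbb E_Fu_\mu^2\le\gamma^2$ by Jensen's inequality. Lemma 5 gives $\widehat V(u_\mu)\ge-\frac54\gamma^2$ for all $\mu$. By the minimax theorem,
$$\max_{F'\in\widehat{\mathcal D}}\min_t\mathbb E_{F'}\psi^F_t=\min_\mu\widehat V(u_\mu)\ge-\tfrac54\gamma^2 .$$
Lemma 6, applied at each threshold, shows that a maximizer satisfies $F'\succeq T_{15\gamma}F$. The representative $F''\in\mathcal N$ of its cell satisfies $F''\succeq T_{30\gamma}F$. Hence, for every objective,
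$$\hat v\ge\rho(T_{15\gamma}F'')\ge\rho(T_{45\gamma}F^\pi).$$

For a fixed $\rho$, the target $\hat F$ is determined by streams 1–3. Lemma 7 gives $\rho(F^{\hat\pi})\ge\rho(T_{15\gamma}\hat F)=\hat v$. The failure probabilities sum to at most $\delta$ (Appendix A), which proves (a).

The success probability in Lemma 7 is positive. So on $\mathcal E$, for each $F\in\widehat{\mathcal D}$, some true policy dominates $T_{15\gamma}F$. This gives $\hat v\le\sup_\pi\rho(F^\pi)$ for all $\rho$.

Finally, let $u$ be nondecreasing with values in $[0,1]$. Put $q=\max_\pi\mathbb E^\pi u(R)$ and $\tilde u=\psi_q\circ u$. This utility has the same greedy policies as $u$. Under an optimal policy it has mean zero and second moment at most $\gamma^2$, because the variance of $u(R)$ is at most $q(1-q)$. The two inequalities of Lemma 5 give $\mathbb E^{\pi_u}[\tilde u+\frac14\tilde u^2]\ge-\frac94\gamma^2$. Lemma 6 completes (b). ∎

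## 6. Bounds for specific criteria

Appendix D computes the following critical angles for all $\varepsilon\in(0,G)$.

| Objective | Critical angle $\vartheta$ | $K_\rho(\varepsilon,\delta)$ up to logarithms |
|---|---|---|
| Entropic risk, $\beta\ne0$ | $\sin\vartheta=\dfrac{\sinh(\beta\varepsilon/2)}{\sinh(\beta G/2)}$ | $SAH\,\dfrac{\sinh^2(\beta G/2)}{\sinh^2(\beta\varepsilon/2)}$ |
| CVaR at level $\alpha$ | $\vartheta\asymp\sqrt\alpha\,\varepsilon/G$ | $SAH\,G^2/(\alpha\varepsilon^2)$ |
| Prospect weighting, exponent $\kappa$ | $\vartheta\asymp_\kappa(\varepsilon/G)^{\max\{1,1/(2\kappa)\}}$ | $SAH\,(G/\varepsilon)^{\max\{2,1/\kappa\}}$ |

**Entropic risk.** The first row agrees with Essakine and Vernade (2026) for small $\varepsilon$. It extends their rate to every accuracy and removes the term quadratic in $S$. As in their bound, the logarithms hide powers of $|\beta|G$, and our powers are higher. By Theorem 2(b), dynamic programming in one empirical MDP attains this rate for all $\beta$ simultaneously.

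**Prospect theory.** The last row uses the probability weighting of Tversky and Kahneman (1992). For $\kappa\ge1/2$ the rate is the risk-neutral one, although the weighting has infinite slope at both endpoints. For $\kappa<1/2$ the exponent of $1/\varepsilon$ is strictly larger.

**Quantiles and constraints.** Theorem 2 also applies when the modulus does not tend to zero. For example, let $\rho(F)$ be the mean of $F$ if $F\succeq F_0$, and $-\infty$ otherwise. If some policy has $T_\theta F^\pi\succeq F_0$, then $\hat\pi$ satisfies the constraint exactly. Its mean is at most $\theta G$ below that of any such policy, since $q-g_\theta(q)\le\theta$. For the quantile $\rho(F)=\max\{t:F(t)\ge q\}$, the output competes with the best quantile at the level $q^+$ given by $\varphi(q^+)=\varphi(q)+\theta$, when this angle is at most $\pi/2$.

**Real-valued rewards.** Suppose rewards are nonnegative reals, and $\rho(X)\le\rho(Y)+c$ whenever $X\le Y+c$ with $c\ge0$. All criteria in the table have this property. Round each reward down to $\mathcal G$, which lowers the return by at most $HG/B$. The rounded return law of any policy is achievable in the rounded MDP, because the discarded fractional parts can be resampled from their conditional laws. Theorem 2(a) therefore holds with an additional loss $HG/B$, at a cost logarithmic in $B$.

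## 7. Discussion and Conclusions

For monotone objectives, the worst-case cost of not knowing the MDP is the distortion $T_\theta$ with $\theta\approx\sqrt{SAH/K}$. The sample complexity of a new criterion follows from a calculation on distributions alone. Knowing the criterion during exploration saves at most logarithmic factors.

Several limits remain. We have not optimized constants or logarithms. Exploration, utility planning and replay take time polynomial in $N$, $B$ and $K$, but the search (3) can be exponential for an arbitrary $\rho$. The general lower bound for uncertified BPI rescales the accuracy by a logarithm. Finally, our proof uses independence between stages. It does not show that $SAH$ can be replaced by $SA$ for stationary transitions.

## Appendix A. Concentration events

Give each triple $x$ and each stream an independent infinite *stack* of i.i.d. draws from $p_x$. Successive visits reveal successive entries.

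We analyze an *ideal run*, which may read entries whether or not they have been revealed. Its counts and weights depend only on the stacks of streams 1 and 2. It coincides with the real run unless the latter lacks a sample. Lemmas 9 and 10 are stated in Appendix E.

**Availability.** Stop the real exploration at its first shortage. Let $\bar m(x)$ be the sum, over the rounds so far, of the probability that $\pi_k$ visits $x$. Let $m^{(i)}(x)$ count the visits in stream $i$. By Lemma 10, except with probability $4Ne^{-L}$, we always have
$$m(x)\le2\bar m(x)+L\le4m^{(i)}(x)+5L\qquad(i=2,3,4).$$
If $m(x)\ge16L$, this gives $m^{(i)}(x)\ge m(x)/8\ge n(x)$. So the first $n(x)$ entries are always available in every stream.

The event $\mathcal E$ is the intersection of the following four events for the ideal run.

**The audit event.** In every audit, with $n=n(x)$,
$$|(\hat p^{(2)}_x-p_x)f|\le\frac{\operatorname{Var}_{p_x}f}{128}+\frac{128L}n,\qquad|(\hat p^{(2)}_x-p_x)(f^2)|\le\frac{p_x(f^2)}2+\frac{2L}n.\tag{4}$$

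Fix $x$ and condition on all stacks except its stream-2 stack. That stack affects the run only through the set of sweeps at which $x$ fails. There are at most $K+N\ell$ sweeps and at most $\ell$ failures at $x$. So there are at most $(K+N\ell+1)^\ell\le4^{\ell^2}$ possible sets.

For each set, consider the run in which the audits at $x$ are declared to fail exactly at those sweeps. Its at most $4^\ell$ pairs $(n,f)$ do not depend on the remaining stack, and the ideal run is one of these runs. Apply Lemma 9 to $f$ with $\lambda=1/128$, and to $f^2\in[0,1]$ with $\lambda=1/2$. A union bound shows that (4) fails with probability at most $4N\cdot4^{\ell^2+\ell}e^{-L}\le e^{2\ell^2-L}$.

**The schedule event.** A *configuration* is a pair of functions $(n,w)$. A *schedule* starts at the initial configuration and makes at most $2N\ell$ moves. Each move raises one $n(x)$ or one $w(x)$ to its next level. There are at most $(2N+1)^{2N\ell}$ schedules, and all configurations of the run lie on one of them.

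For a configuration with $n(x)>0$, define $U$ by (1) and put
$$d_x=|(\hat p^{(1)}_x-p_x)U_{h+1}|,\qquad v_x=\operatorname{Var}_{p_x}U_{h+1}.$$
For a schedule, let $Z_x$ be the maximum of $0$ and of $n(x)(d_x-v_x/128)$ over its configurations with $n(x)>0$. The event is that
$$\sum_xZ_x\le256NL\quad\text{for every schedule.}\tag{5}$$

Fix a schedule. Its functions $U_{h+1}$ depend only on the stream-1 stacks at stages after $h$. Given those stacks, the variables $Z_x$ at stage $h$ are independent, and Lemma 9 gives $\mathbb Ee^{Z_x/128}\le1+4N\ell$. Integrating out stages $1,2,\dots,H$ in this order yields
$$\mathbb Ee^{\sum_xZ_x/128}\le(1+4N\ell)^N.$$
By Markov's inequality and a union bound, except with probability $e^{-L}$, all schedules satisfy
$$\tfrac1{128}\textstyle\sum_xZ_x\le N\ln(1+4N\ell)+2N\ell\ln(2N+1)+L\le3N\ell^2+L\le2NL .$$

**The count event.** Let $c_k$ be the bonus when $\pi_k$ is played, and let $x^k_h$ be its stream-1 trajectory. The event is
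$$\sum_k\mathbb E^{\pi_k}\sum_hc_k(x_h)\le2\sum_{k,h}c_k(x^k_h)+2HL.\tag{6}$$
Given the stream-2 stacks, $c_k$ and $\pi_k$ are determined by the earlier stream-1 episodes. Lemma 10, applied at each stage, bounds the failure probability by $He^{-L}$.

**The chaining event.** For $0\le j\le\ell$, define the nested grids
$$\Gamma_j=\{k2^{-i-j}:\ i\in\{0,\dots,\ell\},\ k\in\mathbb Z,\ |k|\le2^j\}.$$
For nondecreasing $u:\mathcal G\to[-1,1]$, let $u^j$ be $u$ rounded down to $\Gamma_j$, and let $u^{-1}=0$. Here $j$ is an index; squares of $u$ are written $u(z)^2$. Taking the largest $i\le\ell$ with $|u(z)|\le2^{-i}$ shows that
$$0\le u-u^j\le2^{-j}\min\big\{1,\ \max\{2|u|,2^{-\ell}\}\big\}\qquad(0\le j\le\ell).\tag{7}$$
Since $|\Gamma_j|\le3(\ell+1)2^j$ and $u^j$ is monotone, there are at most $(B+2)^{|\Gamma_j|}\le e^{3\ell^22^j}$ possibilities for $u^j$. Moreover, $u^j$ determines $u^{j-1}$.

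Given $x=(h,s,a)$ and $b$, regard $f_j=W^{u^j}_{h+1}-W^{u^{j-1}}_{h+1}$ as a function of the outcome $(r,s')$. The event is that, for all $u$, $j$, $b$ and all $x$ with final count $n(x)>0$,
$$|(\hat p^{(3)}_x-p_x)f_j|\le\frac{2^j}{100\ell}\operatorname{Var}_{p_x}f_j+\frac{100\ell L}{n(x)}.\tag{8}$$

The map $u\mapsto W^u$ is monotone and nonexpansive in the sup norm, so $f_j$ has oscillation at most $2^{1-j}$. Given streams 1 and 2, it depends only on stream-3 stacks at later stages. Apply Lemma 9 with $\lambda=2^j/(100\ell)$ and $z=2^jL$. The failure probability is at most
$$2N(B+1)\sum_je^{-2^j(L-3\ell^2)}\le8NBe^{3\ell^2-L}.$$

**Total.** The five failure probabilities above and that of Lemma 7 sum to at most $18NBe^{3\ell^2-L}\le e^{4\ell^2-L}\le\delta$.

## Appendix B. Algorithm analysis

### B.1 Coverage: proof of Lemma 4

**What an audit reveals.** In an audit at $x$, write $d=d_x$, $v=v_x$, $c=c(x)$ and $n=n(x)$. Then $|p_xf|=d\le1$ and $v\le p_x(f^2)\le v+d$. Also $129L/n\le c/8$, since $w(x)\ge2^{11}L$.

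If the audit passes, (2) and (4) give $d\le\frac3{64}(v+d)+\frac v{128}+\frac38c$. Hence
$$d\le v/8+c/2.\tag{9}$$
If it fails, they give $d>\frac v{64}-\frac v{128}+\frac c8$, that is, $n(d-v/128)>w(x)/8$.

Apply this to the last failure at $x$, if there is one. The final weight then satisfies $\bar w(x)\le2^{11}L+16Z_x$. By (5),
$$\sum_x\bar w(x)\le6144NL.\tag{10}$$

Now fix a round $k$, and let $U$ and $c=c_k$ come from its last sweep. Then (9) holds wherever $c(x)<1$.

**The value $U$ bounds the bonus of every policy.** Let $\Phi(y)=4y-y^2$. Its slope on $[0,1]$ lies in $[2,4]$, and $p_x\Phi(U_{h+1})=\Phi(p_xU_{h+1})-v_x$.

For any action, let $y\le U_h(s)$ be the inner minimum in (1). If $y<1$, then (9) gives $y\ge p_xU_{h+1}+c(x)/2-v_x/8$. Therefore
$$\Phi(y)\ge\Phi(p_xU_{h+1})+c(x)-v_x/2\ge c(x)+p_x\Phi(U_{h+1}).$$
If $y=1$, then $\Phi(y)\ge1$. In both cases,
$$\Phi(U_h(s))\ge\min\{1,c(x)+p_x\Phi(U_{h+1})\}.$$
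Backward induction with Jensen's inequality gives, for every policy,
$$\mathbb E^\pi\min\Big\{1,\sum_hc_k(x_h)\Big\}\le\Phi(U_1(s_1))\le4U_1(s_1).\tag{11}$$

**The greedy policy collects a comparable bonus.** Let $\Psi(y)=y+y^2$. Its slope on $[0,1]$ lies in $[1,3]$, and $p_x\Psi(U_{h+1})=\Psi(p_xU_{h+1})+v_x$.

At a greedy action with $c(x)<1$, (9) gives $U_h(s)\le p_xU_{h+1}+\frac32c(x)+v_x/8$. Thus
$$\Psi(U_h(s))\le p_x\Psi(U_{h+1})+5c(x).$$
This also holds if $c(x)=1$, because $\Psi\le2$. Summing along the trajectory,
$$U_1(s_1)\le5\,\mathbb E^{\pi_k}\sum_hc_k(x_h).\tag{12}$$

**Summing over rounds.** A stream-1 visit to $x$ preceded by $m$ visits has bonus at most $17\bar w(x)/(m+1)$. This is clear for $m<16L$, and otherwise follows from $n(x)>m/16$. By (10),
$$\sum_{k,h}c_k(x^k_h)\le17\cdot6144\,N\ell L.$$
With (6) and (12), the values $U_1(s_1)$ of the $K$ rounds sum to at most $2^{20}N\ell L$.

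The final counts satisfy $\min\{1,L/n(x)\}\le c_k(x)$ for every $k$. Averaging (11) over $k$ proves the lemma. ∎

### B.2 Uniform control of utilities: proof of Lemma 5

The increment at scale $2^{-j}$ ranges over about $\exp(2^j)$ functions, which explains the factor $2^j$ in (8). We show that its total variance along a trajectory has a compensating factor $2^{-j}$.

**Setup.** Fix $u$ and run $\pi$ in the true MDP. Let $b_h$ be the reward accumulated before stage $h$. Let $\tau$ be the first $h$ with $\sum_{i\le h}L/n(x_i)\ge1$, or $H+1$ if there is none. By Lemma 4,
$$\mathbb P(\tau\le H)\le\zeta,\qquad\mathbb E\sum_{h<\tau}L/n(x_h)\le\zeta.\tag{13}$$
Write $\mathbb E_h$ for expectation given the history up to and including $a_h$. That history determines the event $\{h<\tau\}$, on which $n(x_h)>0$.

For $-1\le j\le\ell$, put $D^j=W^u-W^{u^j}$, and let $D^j_h$ be its value at $(h,s_h,b_h)$. Then $D^{-1}=W^u\in[-1,1]$. For $j\ge0$, (7) gives $0\le D^j\le2^{-j}$. Let $\sigma^2_{h,j}$ be the variance of $D^j_{h+1}$ under $\mathbb E_h$, and define the empirical gap
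$$\Delta_h=W^u_h(s_h,b_h)-Q^u_h(s_h,b_h,a_h)\ge0.$$

**One-step error.** As functions of the next outcome, $f_i=D^{i-1}-D^i$ and $D^j=D^\ell+\sum_{i>j}f_i$. Also $\operatorname{Var}f_i\le2\sigma^2_{h,i-1}+2\sigma^2_{h,i}$. Summing (8) therefore gives, for $h<\tau$ and every $j$,
$$|(\hat p^{(3)}_{x_h}-p_{x_h})D^j|\le\eta_h:=\frac6{100\ell}\sum_{i=-1}^\ell2^i\sigma^2_{h,i}+\frac{100\ell(\ell+1)L}{n(x_h)}+2^{-\ell}.\tag{14}$$

**Drift.** Let $\mathrm{dr}^j_h=\mathbb E_hD^j_{h+1}-D^j_h$. The empirical Bellman equations give
$$\hat p^{(3)}_{x_h}D^j-D^j_h=-\Delta_h+\big(W^{u^j}_h(s_h,b_h)-Q^{u^j}_h(s_h,b_h,a_h)\big).$$
The last bracket is nonnegative, and it is zero for $j=-1$. By (14),
$$\mathrm{dr}^j_h\ge-\Delta_h-\eta_h,\qquad|\mathrm{dr}^{-1}_h+\Delta_h|\le\eta_h.\tag{15}$$

**Total variance.** We have $-D^j_h\,\mathrm{dr}^j_h\le2^{-j}(\Delta_h+\eta_h)$ for every $j$. For $j\ge0$ this uses $D^j\ge0$ and the first part of (15). For $j=-1$ it uses the second part. Consequently,
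$$\sigma^2_{h,j}=\mathbb E_h(D^j_{h+1})^2-(D^j_h+\mathrm{dr}^j_h)^2\le\mathbb E_h(D^j_{h+1})^2-(D^j_h)^2+2^{1-j}(\Delta_h+\eta_h).$$

By (7), the terminal quantity $\sum_j2^j(D^j_\tau)^2$ is at most $9u(R)^2+2\cdot4^{-\ell}$ when $\tau=H+1$. It is always at most $3$. Put $\bar\Delta=\mathbb E\sum_{h<\tau}\Delta_h$ and $\bar\eta=\mathbb E\sum_{h<\tau}\eta_h$, and note that $H2^{-\ell}\le\zeta$. Telescoping up to $\tau$ and using (13),
$$\sum_{j=-1}^\ell2^j\,\mathbb E\sum_{h<\tau}\sigma^2_{h,j}\le9\,\mathbb Eu(R)^2+5\zeta+2(\ell+2)(\bar\Delta+\bar\eta).$$

**Closing the inequality.** Insert this bound and (13) into (14). Since $\ell\ge5$,
$$\bar\eta\le\tfrac18\mathbb Eu(R)^2+\tfrac12(\bar\Delta+\bar\eta)+125\ell^2\zeta .$$
Rearranging,
$$\bar\eta\le\bar\Delta+\tfrac14\mathbb Eu(R)^2+250\ell^2\zeta.\tag{16}$$

Next, telescope the second part of (15). Since $|\mathbb ED^{-1}_\tau-\mathbb Eu(R)|\le2\zeta$ by (13),
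$$|\mathbb Eu(R)-\widehat V(u)+\bar\Delta|\le\bar\eta+2\zeta.\tag{17}$$
Recall that $\gamma^2=256\ell^2\zeta$. When (16) and (17) are used to bound $\mathbb Eu(R)$ from above, $\bar\Delta$ cancels, and we obtain the first inequality of the lemma. For $\pi=\pi_u$ we have $\bar\Delta=0$, and the other direction of (17) gives the second. ∎

### B.3 From moments to angles: proof of Lemma 6

Let $q'=\mathbb EY$. We may assume $d=q-q'>0$. Put $\sigma=\sqrt{q(1-q)}$ and $\lambda=\gamma/\max\{\gamma,\sigma\}\le1$. Since $Y^2\le Y$, we have $\mathbb E(Y-q)^2\le\sigma^2+d$. Hence $\mathbb E\psi_q(Y)^2\le\gamma^2+\lambda d$.

The hypothesis now gives $-\lambda d+\frac12(\gamma^2+\lambda d)\ge-4\gamma^2$, that is,
$$d\le9\gamma\max\{\gamma,\sigma\}.$$

Let $\xi=\varphi(q)$, $\xi'=\varphi(q')$ and $y=\sin(\xi-\xi')$. Then $d=y\sin(\xi+\xi')$. Moreover $\sin(\xi+\xi')\ge\sin\xi\cos\xi'\ge\max\{y,\sigma\}$, so
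$$d\ge y\max\{y,\sigma\}.\tag{18}$$
The two bounds force $y\le9\gamma$. Thus $\xi-\xi'\le\frac{9\pi}2\gamma\le15\gamma$. ∎

### B.4 Replay: proof of Lemma 7

In the ideal run, each simulation uses fresh stack entries. It is therefore an exact episode of the true MDP, stopped at the first triple with $n(x)=0$. Let $\mathbb E^\circ_i$ denote expectation for simulation $i$ given the earlier ones, and abbreviate $\psi^F_t(R)$ to $\psi_t$.

By Lemma 4, stopping changes the return with probability at most $\zeta$. The functions $y+y^2/4$ and $y+y^2/2$ have oscillation $2$ on $[-1,1]$. So stopping changes the expectations below by at most $2\zeta\le\gamma^2$.

Since $F\in\widehat{\mathcal D}$, we have $\widehat V(u_i)\ge\mathbb E_Fu_i=0$. Lemma 5 holds for all utilities, so it applies to the adaptively chosen $u_i$. With Jensen's inequality,
$$\sum_t\mu_i(t)\,\mathbb E^\circ_i\big[\psi_t+\tfrac14\psi_t^2\big]\ge\mathbb E^\circ_i\big[u_i(R)+\tfrac14u_i(R)^2\big]\ge-2\gamma^2.\tag{19}$$

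For $|\psi|\le1$ and $Y=\psi+\frac38\psi^2$, we have $Y^2\le2\psi^2$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ then gives
$$e^{-Y/16}\le1-\tfrac1{16}\big(\psi+\tfrac14\psi^2\big),\qquad e^{Y/16}\le1+\tfrac1{16}\big(\psi+\tfrac12\psi^2\big).\tag{20}$$

Let $\Sigma_i=\sum_t\exp(-\frac1{16}\sum_{j\le i}Y_j(t))$, so that $\Sigma_0=B$. By (19) and the first part of (20), $\mathbb E^\circ_i\Sigma_i\le e^{\gamma^2/8}\Sigma_{i-1}$. By Markov's inequality, except with probability $Be^{-L}$,
$$\sum_iY_i(t)\ge-2\gamma^2I-16L\quad\text{for all }t.$$
The second part of (20) gives an exponential supermartingale for each $t$. So, except with probability $Be^{-L}$,
$$\sum_iY_i(t)\le\sum_i\mathbb E^\circ_i\big[\psi_t+\tfrac12\psi_t^2\big]+16L\quad\text{for all }t.$$

Combine these two bounds, divide by $I\ge32L/\gamma^2$, and remove the stopping. The mixture policy satisfies $\mathbb E^{\hat\pi}[\psi_t+\frac12\psi_t^2]\ge-4\gamma^2$ for every $t$. Lemma 6 gives $F^{\hat\pi}\succeq T_{15\gamma}F$.

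It remains to count the samples. None is read where $n(x)=0$. Elsewhere $n(x)\ge2L$, and Lemma 4 shows that any policy visits $x$ with probability at most $\zeta n(x)/L$. Also $I\le33L/\gamma^2$. By Lemma 10, except with probability $Ne^{-L}$, the number of reads at each such $x$ is at most
$$2I\zeta n(x)/L+L\le(66\zeta/\gamma^2+1/2)\,n(x)\le n(x).\qquad∎$$

## Appendix C. Lower bound

Let $\mathsf h^2$ be the squared Hellinger distance, defined as the squared $L^2$ distance between the square roots of the densities.

**Lemma 8.** *For every $F$ and every $\theta\in(0,\pi/2]$, $\mathsf h^2(F,T_\theta F)\le8\theta^2\ln(e/\theta)$.*

*Proof.* For $\theta>1$, use $\mathsf h^2\le2$. Now let $\theta\le1$. Let $\Xi$ have density $k(\xi)=\sin2\xi$ on $[0,\pi/2]$ and zero elsewhere, so that $\mathbb P(\Xi\le\xi)=\sin^2\xi$.

Let $z(\xi)$ be the largest $t\in\mathcal G_+$ with $\xi\le\varphi(F(t))$, or $0$ if there is none. Then $z(\Xi)\sim F$ and $z(\Xi+\theta)\sim T_\theta F$. By data processing and symmetry,
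$$\mathsf h^2(F,T_\theta F)\le2\int_0^{\pi/4+\theta/2}\Big(\sqrt{k(\xi)}-\sqrt{k(\xi-\theta)}\Big)^2d\xi .$$
For $\xi\le2\theta$, the integrand is at most $2\xi$. For $\xi>2\theta$, it is at most $(2\theta)^2/k(\xi-\theta)\le\pi\theta^2/(\xi-\theta)$. The total is at most $8\theta^2+2\pi\theta^2\ln(1/\theta)$. ∎

**Proof of Theorem 1.** Let $d=\lfloor\log_2(S-1)\rfloor-1$. Use a waiting state, an absorbing state, and a complete binary tree of depth $d$. This takes $2^{d+1}+1\le S$ states and gives $2^d\ge S/4$ leaves.

The episode starts in the waiting state. Action 1 stays there, and any other action moves to the root. At stage $H-d-1$, every action moves to the root. Inside the tree, action 1 moves left and the others move right. At a leaf, the action produces a random reward and leads to the absorbing state. All other rewards are zero.

Each episode thus pulls exactly one *arm*, meaning a reachable triple at a leaf. The number of arms is
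$$N'=(H-d-1)2^dA\ge N/8\ge4.$$
In $\mathcal M_0$ all arms have law $T_\theta F$. In $\mathcal M_i$, arm $i$ has law $F$ instead.

Let $N_i$ count the learner's pulls of arm $i$. Let $\nu_i$ be the probability that $\hat\pi$ pulls it, which is the same function of $\hat\pi$ in all instances. Under $\mathcal M_0$, Markov's inequality shows that the average over $i$ of $\mathbb P_0(N_i>8K/N')$ is at most $1/8$. At most one arm has $\nu_i>1/2$, so the average of $\mathbb P_0(\nu_i>1/2)$ is at most $1/4$.

Hence, for some $i$, the event $E$ that the learner stops with $N_i\le n:=\lfloor8K/N'\rfloor$ and $\nu_i\le1/2$ has $\mathbb P_0(E)\ge5/8$. If the learner is sound, add the condition $\hat v\le\rho(T_\theta F)$ to $E$. Every policy in $\mathcal M_0$ has return law $T_\theta F$, so we still have $\mathbb P_0(E)\ge1/2$.

The event $E$ is determined by the first $n$ rewards of arm $i$, the rewards of the other arms, and the learner's randomness. Total variation is at most $\mathsf h$, and $\mathsf h^2$ is subadditive over products. By Lemma 8,
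$$|\mathbb P_i(E)-\mathbb P_0(E)|\le\sqrt{\frac{64K}N\cdot8\theta^2\ln(e/\theta)}\le\frac14 .$$
Thus $\mathbb P_i(E)\ge1/4$. On $E$, the return law of $\hat\pi$ in $\mathcal M_i$ is $\nu_iF+(1-\nu_i)T_\theta F\preceq\frac12(F+T_\theta F)$. ∎

**Proof of Corollary 3.** For the upper bound, choose $K$ of the stated order so that $45\gamma<\vartheta$. Then $\omega_\rho(45\gamma)\le\varepsilon$, and Theorem 2(a) applies.

For the lower bound, take $\theta\in(\vartheta,\pi/2]$ and a law $F$ with $\rho(F)-\rho(T_\theta F)>\varepsilon$. A PAC learner is sound. With the budget of Theorem 1, it would fail with probability at least $1/4>\delta$. Letting $\theta\downarrow\vartheta$ gives the bound, including the case $\vartheta=0$.

For uncertified BPI, take $\theta\in(\theta_\rho((J+1)\varepsilon),\pi/2]$ and a law $F_0$ with $\rho(F_0)-\rho(T_\theta F_0)>(J+1)\varepsilon$. Define $F_{j+1}=\frac12(F_j+T_\theta F_j)$. Since $F_j\preceq F_0$, induction gives
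$$F_J(t)\le(T_\theta F_0)(t)+2^{-J}.$$
By (18), $T_{\theta'}F_J\preceq T_\theta F_0$ for $\theta'=\arcsin2^{-J/2}<\vartheta$. Hence $\rho(F_J)\le\rho(T_\theta F_0)+\varepsilon$. It follows that some $j<J$ has $\rho(F_j)-\rho(F_{j+1})>\varepsilon$. Apply part 1 of Theorem 1 to $F_j$, and let $\theta$ decrease as before. ∎

## Appendix D. Critical angles

**Entropic risk.** Let $\rho(F)=\beta^{-1}\ln\mathbb E_Fe^{\beta R}$. This is an increasing function of $\mathbb E_Fu$, where $u(z)=(e^{\beta z}-1)/(e^{\beta G}-1)$. The quantity $\mathbb E_Fu$ is a convex combination of the values $F(t)$.

The function $g_\theta$ is convex. It vanishes up to $\sin^2\theta$, and then equals
$$q\cos^2\theta+(1-q)\sin^2\theta-\sin2\theta\sqrt{q(1-q)}.$$
Thus $\mathbb E_{T_\theta F}u\ge g_\theta(\mathbb E_Fu)$, with equality for laws on $\{0,G\}$. It suffices to compute the modulus on those laws.

For such a law with angle $\xi$, we have $\mathbb Ee^{\beta R}=Z(\xi)=\|D(\cos\xi,\sin\xi)^\top\|^2$, where $D=\operatorname{diag}(1,e^{\beta G/2})$. The function $Z$ is even, $\pi$-periodic and monotone on $[0,\pi/2]$. Writing $O_\phi$ for the rotation by $\phi$, we get
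$$e^{|\beta|\omega_\rho(\theta)}=\max_{\xi\in\mathbb R,\ |\phi|\le\theta}\frac{Z(\xi+\phi)}{Z(\xi)}=\max_{|\phi|\le\theta}\|DO_\phi D^{-1}\|^2 .$$
The matrix $DO_\phi D^{-1}$ has determinant $1$ and squared Frobenius norm $2+4\sin^2\phi\,\sinh^2(\beta G/2)$. Its singular values are therefore $e^{\pm s}$, with $\sinh s=|\sin\phi|\sinh(|\beta|G/2)$. Hence
$$\sinh\big(|\beta|\,\omega_\rho(\theta)/2\big)=\sin\theta\,\sinh(|\beta|G/2),\qquad0\le\theta\le\pi/2 .$$

**Probability weighting.** Let $\rho(F)=\frac GB\sum_{t\in\mathcal G_+}f(F(t))$, where $f$ is nondecreasing with $f(0)=0$ and $f(1)=1$. Bounding each term, and testing on two-point laws, gives
$$\omega_\rho(\theta)=G\sup_q\,[f(q)-f(g_\theta(q))].$$
This is $G$ times the modulus of continuity of $\xi\mapsto f(\sin^2\xi)$.

For CVaR, $f(\sin^2\xi)=(1-\cos^2\xi/\alpha)_+$. Its slope is at most $2/\sqrt\alpha$, and it rises from $0$ to $1$ on an interval of length at most $\frac\pi2\sqrt\alpha$. Hence
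$$\frac{\sqrt\alpha\,\varepsilon}{2G}\le\theta_\rho(\varepsilon)\le\frac{\pi\sqrt\alpha\,\varepsilon}G.$$

For prospect theory, $f(q)=q^\kappa/(q^\kappa+(1-q)^\kappa)^{1/\kappa}$, with any $\kappa\in(0,1)$ for which $f$ is nondecreasing. Then $f(\sin^2\xi)$ is a Lipschitz function of $(\sin^{2\kappa}\xi,\cos^{2\kappa}\xi)$. This gives $\omega_\rho(\theta)=O_\kappa(G\theta^{\min\{1,2\kappa\}})$. The matching lower bound follows from $f(\sin^2\theta)\ge2^{-1/\kappa}\sin^{2\kappa}\theta$ and $\omega_\rho(\theta)\ge G/\lceil\pi/(2\theta)\rceil$.

## Appendix E. Concentration inequalities

Both lemmas are standard. We include proofs to fix the constants.

**Lemma 9.** *Let $\hat p$ be the empirical law of $n$ i.i.d. draws from $p$, and let $f$ have oscillation at most $1/\lambda$. For either sign,*
$$\mathbb E\exp\big(\pm\lambda n(\hat p-p)f-\lambda^2n\operatorname{Var}_pf\big)\le1.$$
*Consequently, with probability at least $1-2e^{-z}$, $|(\hat p-p)f|\le\lambda\operatorname{Var}_pf+z/(\lambda n)$.*

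*Proof.* Apply $e^y\le1+y+y^2$ to $y=\pm\lambda(f-pf)\in[-1,1]$. Then use independence and Markov's inequality. ∎

**Lemma 10.** *Let $X_k\in[0,1]$ be adapted, with conditional means $\bar X_k$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:*
$$\sum_{k\le n}X_k\le2\sum_{k\le n}\bar X_k+L,\qquad\sum_{k\le n}\bar X_k\le2\sum_{k\le n}X_k+2L.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_k(X_k-2\bar X_k)$ and $\exp\sum_k(\bar X_k/2-X_k)$ are supermartingales. Apply Ville's inequality. ∎
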